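# The cost of lowering the noise level of manifold data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold denoising algorithms are often iterated, with the output of one round treated as a new sample around the same manifold with a smaller Gaussian noise. This article asks whether any algorithm can produce such an output. Suppose $n$ points with noise variance $t$ are to be turned into $m$ points with noise variance $s<t$, with vanishing error in total variation. For fixed noise, we show that the largest possible $m$ is $n(s/t)^{(1+o(1))\log n/\log\log n}$. For small noise, it is $n^{s/t}$ up to an arbitrarily small change in the exponent. Both limits persist when the reach is bounded below and the algorithm may place the latent points anywhere on the manifold. We also find the exact limiting error when $m$ is close to $n$. It shows that a fraction $o\{(\log\log n/\log n)^{1+D/2}\}$ of the variance can be removed in $\mathbb R^D$ without losing any points.

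*Keywords:* Data denoising; Gaussian mixture; Le Cam deficiency; Manifold learning; Sample amplification

## 1. Introduction

A standard model in manifold learning treats the data as points on a submanifold of $\mathbb R^D$ plus independent Gaussian noise. When a denoiser is applied repeatedly, it is tempting to use this model for its output as well. The MrGap algorithm of Dunson and Wu (2021) is an example. It iterates local Gaussian process regressions, and Section 3.5 of that paper assumes that each round returns points of the true manifold plus Gaussian noise, with a variance that decreases between rounds. This allows their chart theorem, which is proved for independent noise, to be applied to the iterates.

Their Cassini oval experiment illustrates the issue. One round lowers the estimated variance from $2\times10^{-3}$ to $2\times10^{-5}$ and retains all 102 points. The points do move closer to the curve. However, a sample of the same size with smaller independent noise would carry more information than the data from which it was computed. We therefore ask how many points must be given up for the assumption to hold.

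Our main contributions are: (1) the exchange rate between sample size and noise level, for fixed and for small noise, with lower bounds that allow arbitrary latent points; and (2) the exact limiting error when almost no points are given up. For example, halving the standard deviation of a fixed noise leaves $n^{1-o(1)}$ points, while halving that of a small noise leaves about $n^{1/4}$. In neither case can all $n$ points be kept.

We first discuss work related to contribution (1). Guarantees for manifold fitting under Gaussian noise bound a distance to the manifold (Genovese et al., 2012; Fefferman et al., 2018; Li and Yao, 2026). They do not describe the joint law of the output. Daras et al. (2025) compare the value of noisy and clean samples for estimating finite mixtures. Estimating the less noisy density is a supersmooth deconvolution problem, for which the squared $L^2$ rate $n^{-s/t}$, up to logarithms, is classical (Pensky and Vidakovic, 1999). Our upper bounds build on this idea and on the moment method of Wu and Yang (2020), but they need Hellinger rather than $L^2$ accuracy. Lower bounds for estimation do not answer our question, because a denoiser need not estimate a density and may change the sampling distribution.

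The work closest to contribution (2) is sample amplification (Axelrod et al., 2020, 2024), which increases the sample size while keeping the distribution fixed. For many families with $K$ parameters, an order of $n/\sqrt K$ points can be added. We treat a nonparametric class, allow the noise to change, and obtain the exact constant. The proof uses Le Cam's comparison of experiments (Torgersen, 1991), localization by a pilot sample (Nussbaum, 1996), and a weighted polynomial inequality of Chen and Wu (2026). Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $M$, $\mu$ | The manifold and the sampling distribution on it |
| $n$, $t$ | Size and noise variance of the input |
| $m$, $s$ | Size and noise variance of the output |
| $\gamma$, $k_n$ | $\log(t/s)$ and $\log n/\log\log n$ |
| $\varphi_v$, $p_{\mu,v}$ | The $\mathcal N(0,vI_D)$ density and the mixture $\mu*\varphi_v$ |
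| $B$, $\mathcal P$ | The closed ball of radius 2 about $0$ and the probability measures on it |
| $\mathrm{TV}$ | Total variation distance |
| $H^2(p,q)$, $\chi^2(p,q)$ | $\int(\sqrt p-\sqrt q)^2$ and $\int (p-q)^2/q$ |

## 2. Noise reduction on an unknown manifold

### 2.1 Setup of the noise reduction problem

The dimensions $1\le d<D$ are fixed throughout.

**Assumption 2.1.** $M\subset B$ is a smooth, closed, connected $d$-dimensional submanifold of $\mathbb R^D$, and $\mu$ has a smooth positive density on $M$. The observations are $y_i=x_i+\sqrt t\,\eta_i$, $i=1,\dots,n$, where $x_i\sim\mu$ and $\eta_i\sim\mathcal N(0,I_D)$ are all independent.

Let $\mathcal M$ be the set of such $\mu$. Let $\mathcal M_\tau$ be the subset for which $M$ has reach at least $\tau$ and the density takes values in $[\tau,1/\tau]$.

A *denoiser* is a Markov kernel $T$ from $(\mathbb R^D)^n$ to $(\mathbb R^D)^m$. It may use $t$, $s$ and the class, but not $\mu$. Several rounds of an algorithm count as one denoiser. For a class $\mathcal C$, define

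$$\Delta(\mathcal C)=\inf_T\sup_{\mu\in\mathcal C}\mathrm{TV}\big(Tp_{\mu,t}^{\otimes n},\,p_{\mu,s}^{\otimes m}\big),$$

$$\Delta_*(\mathcal C)=\inf_T\sup_{\mu\in\mathcal C}\inf_\Pi\mathrm{TV}\big(Tp_{\mu,t}^{\otimes n},\,\Pi*\mathcal N(0,sI_{mD})\big),$$

where $\Pi$ ranges over all probability measures on $M^m$.

The Le Cam deficiency $\Delta$ requires the output to satisfy Assumption 2.1 with the same $\mu$. The error $\Delta_*$ only requires it to consist of some points of $M$ plus independent noise of variance $s$. Those points may be dependent, and their law may depend on $\mu$ in any way. Since $\Delta_*\le\Delta$, our exchange rates combine upper bounds for $\Delta$ with lower bounds for $\Delta_*$.

### 2.2 Main challenges and motivation

For fixed noise, the data carry information about the moments of $\mu$ up to degree about $k_n$. Lowering the variance from $t$ to $s$ multiplies the information about a moment of degree $k$ by roughly $(t/s)^k$. This suggests that the sample size must fall by a factor $(t/s)^{k_n}$.

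The difficulty is that under $\Delta_*$ the output need not have the moments of $\mu$. A denoiser can ignore a perturbation of the density. It can also evade a perturbation of the manifold by placing its latent points where the candidate manifolds intersect.

We overcome this with disjoint candidates $M_c$, on each of which one function $G$ is nearly equal to $c$. They are finely corrugated tori, displaced in the normal direction by an amount proportional to $c$. We hide the displacement by moving mass between crests and troughs. The input then reveals $c$ only at the frequency of the corrugation, whereas any valid output reveals $c$ through the average of $G$.

### 2.3 A resampling algorithm

Let $H_{\alpha,v}(y)=E(y+i\sqrt v\,\eta)^\alpha$, with $\eta\sim\mathcal N(0,I_D)$, denote the Hermite polynomials. For a signed measure $\lambda$, write $\lambda_\alpha=\int x^\alpha d\lambda$.

**Algorithm 1.** Resampling with degree $k$.

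1. Compute $\hat\mu_\alpha=n^{-1}\sum_iH_{\alpha,t}(y_i)$ for $|\alpha|\le k$.
2. Choose $\nu\in\mathcal P$ to minimize $\sum_{|\alpha|\le k}(\nu_\alpha-\hat\mu_\alpha)^2/(\alpha!\,t^{|\alpha|})$.
3. Output $m$ independent draws from $p_{\nu,s}$.

For small noise, we replace Steps 1–2 by a projection of the nonparametric maximum likelihood estimator onto $\mathcal M_\tau$.

## 3. Theoretical analysis

### 3.1 Fixed input noise

The first theorem allows $s$ to be fixed, to approach $t$, or to tend to zero. Its proof is in Appendix C.

**Theorem 3.1.** Fix $t>0$ and $\epsilon\in(0,1)$. Suppose $\gamma\sqrt{k_n}\to\infty$ and $\limsup\gamma/\log\log n<1$.

1. If $m\le n(s/t)^{(1+\epsilon)k_n}$, then $\Delta(\mathcal M)\to0$.
2. If $m\ge n(s/t)^{(1-\epsilon)k_n}$ and $\tau$ is small enough depending on $d$ and $D$, then $\Delta_*(\mathcal M_\tau)\to1$.

**Interpretation of the rate.** A constant reduction of the variance costs a factor $n^{o(1)}$ that exceeds every power of $\log n$. Dividing the variance by $(\log n)^a$, with $0<a<1$, leaves $n^{1-a+o(1)}$ points.

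**The role of the geometry.** Part 1 uses no bound on the reach and preserves $\mu$. Part 2 grants such a bound and lets the latent points move. Neither advantage changes the exchange rate.

### 3.2 Small input noise

As their bandwidth tends to zero, the theorems of Dunson and Wu require $t\log n\to0$. The answer is different in this regime. The proof is in Appendix D.

**Theorem 3.2.** Suppose $t\log n\to0$ and $t=n^{-o(1)}$. Let $s=\beta t$ with $\beta\in(0,1)$ fixed, and fix $\epsilon>0$.

1. If $m\le n^{\beta-\epsilon}$, then $\Delta(\mathcal M_\tau)\to0$ for every $\tau>0$.
2. If $m\ge n^{\beta+\epsilon}$ and $\tau$ is small enough depending on $d$, $D$ and $\epsilon$, then $\Delta_*(\mathcal M_\tau)\to1$.

**Consequences for iterated denoising.** Take $m=n$. In both regimes, no algorithm can guarantee independent Gaussian noise whose variance is smaller by a constant factor. For some distribution in $\mathcal M_\tau$, its output is asymptotically singular to every law of that form.

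### 3.3 Keeping the sample size

A small amount of noise can nevertheless be removed at no cost. The next theorem determines how much, and covers an increase in the sample size as well. Its proof is in Appendix E. We write $\Phi$ for the standard normal distribution function.

**Theorem 3.3.** Fix $t>0$, $c_1\in\mathbb R$ and $c_2\ge0$. Suppose $s\le t$ and

$$(m/n-1)\,k_n^{D/2}\to c_1,\qquad \gamma\,k_n^{1+D/2}\to c_2 .$$

Then

$$\Delta(\mathcal M)\to2\Phi\big(\sqrt{V/8}\big)-1,\qquad V=\frac1{(D-1)!}\int_0^1(c_1+c_2x)_+^2\,x^{D-1}dx .$$

**The threshold for $m=n$.** Here $V=c_2^2/\{(D+2)(D-1)!\}$. Since noise can always be added, $\Delta$ is monotone in $\gamma$. Hence $\Delta(\mathcal M)\to0$ if and only if $\gamma=o(k_n^{-1-D/2})$.

**Relation to Theorem 3.1.** The limit vanishes exactly when $c_1\le-c_2$. This is the first-order form of the condition $m\le n(s/t)^{k_n}$. The case $c_2=0$ gives the exact asymptotic error of sample amplification for this class.

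## 4. Discussion

This article determined how many points must be given up if denoised data are to be treated as a new noisy sample. The results do not conflict with the empirical accuracy of MrGap or similar methods. They show that an analysis of later rounds, valid uniformly over manifolds, cannot treat the remaining errors as independent Gaussian noise with a substantially smaller variance. The statements are asymptotic and concern the worst case over a class. Since $k_n$ grows slowly, they should not be read as numerical guidance for small samples.

Several questions remain. We have not treated the transition $t\log n\asymp1$, or polynomially small $t$. The lower bound in Theorem 3.3 concerns $\Delta$ and imposes no bound on the reach. For $\Delta_*(\mathcal M_\tau)$ with $m=n$ and fixed $t$, our results only place the critical value of $\gamma$ between $k_n^{-1-D/2}$ and $k_n^{-1/2}$.

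## Appendix A. Moments and Hermite expansions

Throughout the appendices, $C$ denotes a constant that does not depend on $n$, $k$ or $\mu$. We use

$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})^2\le nH^2(p,q)\le n\chi^2(p,q).$$

If $k\sim ak_n$ with $a>0$, then $k!$ and $k^k$ are $n^{a+o(1)}$, while $e^{Ck}=n^{o(1)}$.

The $H_{\alpha,v}$ are orthogonal in $L^2(\varphi_v)$, with squared norms $\alpha!v^{|\alpha|}$, and $H_{\alpha,v}*\varphi_v=x^\alpha$. For $k\le\infty$, put

$$g^k_{\lambda,v}=\sum_{|\alpha|\le k}\frac{\lambda_\alpha H_{\alpha,v}}{\alpha!v^{|\alpha|}},\qquad
\|\lambda\|_{k,v}^2=\sum_{|\alpha|\le k}\frac{\lambda_\alpha^2}{\alpha!v^{|\alpha|}}=\sum_{j\le k}\iint\frac{(x\cdot x')^j}{j!\,v^j}\,d\lambda\,d\lambda. \tag{1}$$

Then $\lambda*\varphi_v=\varphi_vg^\infty_{\lambda,v}$, and $\|\lambda\|_{k,v}$ is the $L^2(\varphi_v)$ norm of $g^k_{\lambda,v}$.

Fix $t$ and let $v\in[t/2,t]$. A *weight* is a function $w=\varphi_ve^\psi$, where $\psi$ is smooth and $|\psi(0)|,\|\nabla\psi\|_\infty\le100/t$. For $\mu\in\mathcal P$ we have $p_{\mu,v}=\varphi_ve^\psi$ with both quantities at most $2/v$. Thus $\varphi_v$, $p_{\mu,v}$, $\varphi_v^2/p_{\mu,v}$ and $\varphi_v^{20}/p_{\mu,v}^{19}$ are weights. Write $\|\cdot\|_w$ for the norm of $L^2(w)$.

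The first inequality below, and its proof, follow Chen and Wu (2026, Lemma 9).

**Lemma A.1.** For weights $w,w'$ and a polynomial $g$ of degree at most $k$, where $k\ge1$,

$$\|\nabla g\|_w\le C\sqrt k\|g\|_w,\qquad\|g\|_{w'}\le e^{C\sqrt k}\|g\|_w,\qquad\Big(\int g^{20}w'\Big)^{1/20}\le e^{Ck}\|g\|_w .$$

*Proof.* Rescale to $v=1$ and consider one variable first. The orthonormal polynomials of $w$ satisfy $yq_j=a_{j+1}q_{j+1}+b_jq_j+a_jq_{j-1}$ with $a_j>0$. Integration by parts gives

$$\langle q_j',q_i\rangle+\langle q_j,q_i'\rangle=\langle(y-\psi')q_j,q_i\rangle .$$

Taking $i=j$ gives $|b_j|\le C$. Taking $i=j-1$ gives $j/a_j=a_j+O(1)$, so $a_j\le\sqrt j+C$. Hence $\|yg\|_w\le C\sqrt k\|g\|_w$.

For $i<j$, we have $\langle q_j',q_i\rangle=a_j1_{i=j-1}-\langle\psi'q_j,q_i\rangle$. By Bessel's inequality, the second terms form a matrix of Frobenius norm at most $C\sqrt k$. Hence $\|g'\|_w\le C\sqrt k\|g\|_w$. Both bounds extend to $\mathbb R^D$ by applying them on lines parallel to the axes.

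Iterating the bound for multiplication gives $\int|y|^{2j}g^2w\le\{C(k+j)\}^j\|g\|_w^2$. Summing the exponential series yields $\int e^{R|y|}g^2w\le e^{C\sqrt k}\|g\|_w^2$ for fixed $R$, which proves the second inequality. The third follows from the second, Cauchy–Schwarz, and Gaussian hypercontractivity, $\|g\|_{L^j(\varphi_v)}\le(j-1)^{k/2}\|g\|_{\varphi_v}$. ∎

**Lemma A.2.** Let $\mu,\nu\in\mathcal P$ and $\lambda=\nu-\mu$.

1. For every weight, $\|g^\infty_{\lambda,v}-g^k_{\lambda,v}\|_w\le(C/k)^{k/2}$.
2. Let $\bar x$ be the mean of $\mu$ and $\bar\lambda$ the translate of $\lambda$ by $-\bar x$. For every $v>0$, $\chi^2(p_{\nu,v},p_{\mu,v})\le e^{2/v}\|\bar\lambda\|^2_{\infty,v}$.
3. If $\nu$ is computed by Algorithm 1, then $E\|\lambda\|_{k,t}^2\le e^{C\sqrt k}/n$.

*Proof.* By (1) and hypercontractivity, the terms of degree $j$ have $L^4(\varphi_v)$ norm at most $C^j/\sqrt{j!}$. Summing over $j>k$ and applying Cauchy–Schwarz proves part 1.

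Jensen's inequality gives $p_{\mu,v}\ge e^{-2/v}\varphi_v(\cdot-\bar x)$, which proves part 2.

For part 3, $\hat\mu_\alpha$ is unbiased, with variance at most $e^{C\sqrt k}\alpha!t^{|\alpha|}/n$ by Lemma A.1. There are at most $(k+1)^D$ indices, and $\|\nu-\mu\|_{k,t}\le2\|\hat\mu-\mu\|_{k,t}$. ∎

## Appendix B. Corrugated tori

### B.1 Construction

Write $x_1+ix_2=re^{i\theta}$ and fix $0<\kappa\le1/20$. Let

$$Q=r^2-1\quad(d=1),\qquad Q=(r^2-1)^2+x_3^2+\dots+x_{d+1}^2-\kappa^2\quad(d\ge2).$$

The zero set $M_*$ of $Q$ in $\mathbb R^{d+1}\subset\mathbb R^D$ is a closed connected $d$-manifold on which $|r-1|\le\kappa$. Let $S$ be its normalized volume and $e=\nabla Q/|\nabla Q|^2$. An *orbit* is a circle in $M_*$ obtained by varying $\theta$.

Fix an integer $A\ge1$. With $T_l$ the Chebyshev polynomials and $U$ uniform on $[0,2\pi]$, define

$$b_l(z)=2E\,T_l(\cos U+z),\qquad f(u;z)=1+\sum_{l=1}^Ab_l(z)\cos lu .$$

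Then $b_l(0)=0$ and $b_1(z)=2z$. For every polynomial $P$ of degree at most $A$,

$$E\{P(\cos U-z)f(U;z)\}=E\,P(\cos U), \tag{2}$$

as one checks on the basis $P=T_l(\cdot+z)$, $0\le l\le A$.

Let $W=a(r)\cos k\theta$, where $a$ is smooth and positive near $M_*$. Let $\|W\|$ be its $C^2$ norm on the $\kappa$-neighborhood of $M_*$, and let $a_{\min}$ be the minimum of $a$ on $M_*$. For $\omega>0$ and $c\ge0$, define on $M_*$

$$\Psi_c(x)=x+\omega\{W(x)-c\}e(x),\qquad f_c(x)=f\{k\theta;\,c/a(r)\}.$$

Let $M_c=\Psi_c(M_*)$, let $\mu_c$ be the image of $f_cS$ under $\Psi_c$, and put $G=W-Q/\omega$. The quantities $k,a,\omega,c$ will depend on $n$.

### B.2 Preliminary lemmas

**Lemma B.1.** Suppose $\omega\|W\|\to0$ and $c/a_{\min}\to0$. For large $n$:

1. $\mu_c\in\mathcal M_\tau$, where $\tau>0$ depends only on $M_*$.
2. $G=c+O(\omega\|W\|^2)$ on $M_c$.
3. For $0\le j\le A$, the function $F_j=(W-c)^jf_c-W^j$ is, on each orbit, a combination of $\cos lk\theta$, $1\le l\le2A$, with coefficients $O(\|W\|^jc/a_{\min})$.

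*Proof.* The map $\Psi_c$ extends to a diffeomorphism of $\mathbb R^D$ tending to the identity in $C^2$. The reach therefore stays bounded below (Federer, 1959, Theorem 4.19). Also $f_c$ has mean one on each orbit and tends to one uniformly. This proves part 1.

Part 2 follows from $Q\circ\Psi_c=\omega(W-c)+O(\omega^2\|W\|^2)$ and $W\circ\Psi_c=W+O(\omega\|W\|^2)$.

For part 3, $F_j/a^j$ is a cosine polynomial in $k\theta$ whose coefficients are polynomials in $c/a$ vanishing at zero. Its constant term is zero by (2). ∎

**Lemma B.2.** Suppose there is $\rho=\rho_n>0$ such that $\omega\|W\|\to0$, $\rho/a_{\min}\to0$ and $\omega\|W\|^2=o(\rho)$. Suppose also that:

- (a) $G=\tilde G*\varphi_s$, where $\sup_{x\in B}E\tilde G(x+\sqrt s\,\eta)^2=o(m\rho^2)$;
- (b) $nH^2(p_{\mu_c,t},p_{\mu_0,t})\to0$ whenever $c=O(\rho)$.

Then $\Delta_*(\mathcal M_\tau)\to1$, with $\tau$ as in Lemma B.1.

*Proof.* Fix $J$. For $1\le j\le J$, let $E_j$ be the event that the average of $\tilde G$ over the output is at distance less than $\rho/2$ from $j\rho$. These events are disjoint.

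Condition on any latent points in $M_{j\rho}$. Lemma B.1, (a) and Chebyshev's inequality show that $E_j$ has probability $1-o(1)$, uniformly in those points. The same holds under every target law allowed for $\mu_{j\rho}$.

For any denoiser, some $E_j$ has probability at most $1/J$ when the input comes from $\mu_0$. By (b), its probability is at most $1/J+o(1)$ when the input comes from $\mu_{j\rho}$. Thus $\liminf\Delta_*(\mathcal M_\tau)\ge1-1/J$, and $J$ is arbitrary. ∎

In both applications we write $Q=\tilde Q*\varphi_s$, where $\tilde Q$ is a polynomial of degree at most four with bounded coefficients.

## Appendix C. Proof of Theorem 3.1

The hypotheses imply that $k_ns\to\infty$, and that $1/s$ and $\sqrt{k_n/s}$ are both $o(k_n\gamma)$.

### C.1 Proof of part 1

Run Algorithm 1 with $k=\lceil(1+\epsilon/2)k_n\rceil$, and use the notation of Lemma A.2. Splitting (1) at degree $k$ gives

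$$\|\bar\lambda\|_{\infty,s}^2\le(t/s)^k\|\bar\lambda\|_{\infty,t}^2+4\sum_{j>k}\frac{(16/s)^j}{j!}\le(t/s)^k\big\{\|\bar\lambda\|_{\infty,t}^2+(C/k)^k\big\}.$$

Here $\|\bar\lambda\|_{\infty,t}=\|g^\infty_{\lambda,t}\|_w$ for the weight $w=\varphi_t^2/\varphi_t(\cdot-\bar x)$. Since $(C/k)^k=o(1/n)$, Lemmas A.1 and A.2 give

$$m\,E\chi^2(p_{\nu,s},p_{\mu,s})\le\frac mn\exp\big(2/s+C\sqrt k+k\gamma\big)\to0,$$

uniformly in $\mu$. Convexity of total variation completes the proof.

### C.2 Proof of part 2

Choose $0<\epsilon_1\le\min(\epsilon/3,1/4)$ such that $\gamma\le(1-4\epsilon_1)\log\log n$ for large $n$. In Appendix B take $\kappa=1/20$ and

$$k=\lfloor(1-\epsilon_1)k_n\rfloor,\qquad a(r)=r^k,\qquad\omega=n^{-\epsilon_1},\qquad A=\lceil1/\epsilon_1\rceil .$$

Put $\Gamma_v=(2v)^kk!$ and $\rho^2=\Gamma_t/(nk)$. Then $\rho=n^{-\epsilon_1/2+o(1)}$, while $\|W\|$ and $1/a_{\min}$ are $n^{o(1)}$. The first three conditions of Lemma B.2 follow.

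*Condition (a).* Since $W=\mathrm{Re}(x_1+ix_2)^k$ is harmonic, we can take $\tilde G=W-\tilde Q/\omega$. For $x\in B$,

$$EW(x+\sqrt s\,\eta)^2\le\sum_{j=0}^k\binom kj^2r^{2j}(2s)^{k-j}(k-j)!\le\Gamma_s\sum_j\frac{(2k/s)^j}{j!^2}\le\Gamma_se^{C\sqrt{k/s}}.$$

Moreover, $\Gamma_s\ge n^{3\epsilon_1+o(1)}\ge\omega^{-2}$. Therefore

$$\frac{E\tilde G(x+\sqrt s\,\eta)^2}{m\rho^2}\le Ck\,\frac nm\exp\big(-k\gamma+C\sqrt{k/s}\big)\to0 .$$

*Condition (b).* Let $c=O(\rho)$ and $\lambda=\mu_c-\mu_0$. For $|\alpha|<2k$, let $P_j(x)$ be the coefficient of $u^j$ in $\{x+ue(x)\}^\alpha$. Taylor's formula gives

$$\lambda_\alpha=\sum_{j=0}^A\omega^j\int P_jF_j\,dS+O(e^{Ck}\omega^{A+1}),$$

and the remainder is $O(1/n)$.

On each orbit, $P_j$ is a trigonometric polynomial of degree at most $|\alpha|$. By Lemma B.1, the sum vanishes if $|\alpha|<k$. If $k\le|\alpha|<2k$, the term $j=0$ equals $c\lambda'_\alpha$, where $d\lambda'=2r^{-k}\cos k\theta\,dS$. The other terms are $O(c\,\omega e^{Ck})$. By (1), the degrees $|\alpha|\ge2k$ contribute at most $(C/k)^k=o(n^{-1/2})$ to the norm. Hence

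$$\|\lambda\|_{\infty,t}\le c\|\lambda'\|_{\infty,t}+c\,\omega e^{Ck}/\sqrt{k!}+o(n^{-1/2}).$$

By (1), $\|\lambda'\|^2_{\infty,t}=\iint e^{x\cdot x'/t}d\lambda'd\lambda'$. The average of $\cos k\theta\cos k\theta'\,e^{z\cos(\theta-\theta')}$ over both angles is $I_k(z)/2$, and the Bessel function satisfies $I_k(z)\le(z/2)^ke^z/k!$. Taking $z=rr'/t$ gives $\|\lambda'\|^2_{\infty,t}\le C/\Gamma_t$.

Since $\omega e^{Ck}\to0$, we obtain $n\|\lambda\|^2_{\infty,t}=O(1/k)+o(1)$. By symmetry $\mu_0$ has mean zero, so part 2 of Lemma A.2 proves (b). Lemma B.2 now applies. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Proof of part 1

Rescale space so that the two variances become $1$ and $\beta$. The manifolds now lie in a ball of radius $n^{o(1)}$, and their reach divided by $\sqrt{\log n}$ tends to infinity. Each unit ball centered on a manifold has mass at least $n^{-o(1)}$, by the volume bound of Niyogi et al. (2008, Lemma 5.3).

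Saha and Guntuboyina (2020, Corollary 2.2) show that, for a mixing measure supported on a compact set $M$, the nonparametric maximum likelihood estimator satisfies

$$EH^2(\hat p,p_{\mu,1})\le C\,\mathrm{Vol}\{y:\mathrm{dist}(y,M)\le1\}\,(\log n)^{D+1}/n .$$

Choose $\nu$ in the rescaled class so that $H(p_{\nu,1},\hat p)$ is within $1/n$ of its infimum. With probability $1-o(1)$,

$$H(p_{\nu,1},p_{\mu,1})\le n^{-1/2+o(1)}. \tag{3}$$

We work on this event and put $\lambda=\nu-\mu$. If $x\in\operatorname{supp}\nu$, the ball of radius 2 about $x$ has mass $n^{-o(1)}$ under $p_{\nu,1}$, and hence under $p_{\mu,1}$. Thus $\mathrm{dist}(x,M)=o(\sqrt{\log n})$.

Fix $y$ with $\ell=\mathrm{dist}(y,M)\le3\sqrt{\log n}$, and move the origin to its nearest point on $M$. Then $b=y/(2\beta)$ is normal to $M$ at the origin. For $x\in M$ we have $b\cdot x\le|b||x|^2/(2\,\mathrm{reach})$ (Federer, 1959, Theorem 4.18). Consequently, $b\cdot x\le o(1)(|x|^2+\log n)$ on both supports.

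Fix a small $\kappa>0$. For $\xi\in\mathbb R^D$, put $z=b+i\xi$ and

$$h_\xi(x)=e^{-\kappa|x|^2/2+z\cdot x},\qquad
\tilde h_\xi(x)=(1-\kappa)^{-D/2}\exp\frac{-\kappa|x|^2/2+z\cdot x-z\cdot z/2}{1-\kappa},$$

where the dot product is bilinear. Then $|h_\xi|\le n^{o(1)}$ on both supports. Gaussian integration gives $\tilde h_\xi*\varphi_1=h_\xi$ and

$$|\tilde h_\xi|^2*\varphi_1=(1-\kappa^2)^{-D/2}|h_\xi|^{2/(1+\kappa)}\exp\Big(\frac{|b|^2}{1+\kappa}+\frac{|\xi|^2}{1-\kappa}\Big).$$

We bound $\int h_\xi\,d\lambda=\int\tilde h_\xi(p_{\nu,1}-p_{\mu,1})$ in two ways: directly, and by Cauchy–Schwarz with (3). This gives

$$\Big|\int h_\xi\,d\lambda\Big|\le n^{o(1)}\min\Big\{1,\;n^{-1/2}e^{|b|^2/2+|\xi|^2/(2-2\kappa)}\Big\}\le n^{-\beta(1-\kappa)/2+o(1)}e^{\beta(|b|^2+|\xi|^2)/2},$$

where the last step uses $\min(1,u)\le u^{\beta(1-\kappa)}$.

Now let $a=1/\beta-\kappa$ and $\xi\sim\mathcal N(0,aI)$. Completing the square shows that

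$$e^{-|x-y|^2/(2\beta)}=e^{-\ell^2/(2\beta)+|b|^2/(2a)}\,E\big\{e^{-i\xi\cdot b/a}h_\xi(x)\big\}.$$

We have $Ee^{\beta|\xi|^2/2}=(\beta\kappa)^{-D/2}$. Both $\beta|b|^2/2$ and $|b|^2/(2a)$ equal $\ell^2/(8\beta)+O(\kappa\log n)$. Integrating against $\lambda$ therefore yields

$$|p_{\nu,\beta}(y)-p_{\mu,\beta}(y)|\le n^{-\beta/2+C\kappa}e^{-\ell^2/(4\beta)}$$

for large $n$, with $C$ independent of $\kappa$.

The mass bound gives $p_{\mu,\beta}(y)\ge n^{-o(1)}e^{-\ell^2/(2\beta)}$. The region $\ell\le3\sqrt{\log n}$ has volume $n^{o(1)}$, and its complement has mass $o(1/n)$ under both mixtures. Hence $H^2(p_{\nu,\beta},p_{\mu,\beta})\le n^{-\beta+2C\kappa+o(1)}$. For small $\kappa$ this is $o(1/m)$, so $m$ independent draws from $p_{\nu,\beta}$ form a valid output.

### D.2 Proof of part 2

Return to the original units. Let $\kappa$ be small, and choose an integer $k$ with $k^2t\sim(1+10\kappa)\log n$. Then $k\to\infty$ and $kt\to0$.

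Put $W_0=\cos k\theta$. Let $Z$ be a planar Brownian motion started at radius $r$. Given its radial path, the increment of its angle up to time $v$ is Gaussian with variance $\int_0^v|Z_u|^{-2}du$, by the skew-product representation. Thus

$$W_0*\varphi_v=a_v(r)\cos k\theta,\qquad a_v(r)=E\exp\Big(-\frac{k^2}2\int_0^v|Z_u|^{-2}du\Big).$$

Since $t\log n\to0$, the probability that $Z$ moves by more than $\kappa$ before time $t$ is smaller than every power of $1/n$. Hence, for an absolute constant $C_1$,

$$n^{-\beta/2-C_1\kappa}\le a_v(r)\le n^{-\beta/2+C_1\kappa}\qquad\big(|r-1|\le3\kappa,\ (1-\kappa)s\le v\le s\big).$$

Set $W=n^{\beta/2+C_1\kappa}\,W_0*\varphi_s$ and $\epsilon_1=3C_1\kappa$. Then $a_{\min}\ge1$. Write $\varphi_s=\varphi_{(1-\kappa)s}*\varphi_{\kappa s}$ and let derivatives fall on the second factor. Each derivative costs $n^{o(1)}$, so $\|W\|\le n^{\epsilon_1}$.

Take $\rho=n^{-3\epsilon_1}$, $\omega=n^{-6\epsilon_1}$ and $A=\lceil1/\epsilon_1\rceil$. The first three conditions of Lemma B.2 hold.

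*Condition (a).* Take $\tilde G=n^{\beta/2+C_1\kappa}W_0-\tilde Q/\omega$. Its second moment divided by $\rho^2$ is $O(n^{\beta+18\epsilon_1})$. This is $o(m)$ once $\kappa$ is small enough that $18\epsilon_1<\epsilon$.

*Condition (b).* Let $c=O(\rho)$, and let $y$ be within distance $\kappa$ of $M_*$. Let $R_j(x,y)$ be the coefficient of $u^j$ in $\varphi_t\{y-x-ue(x)\}/\varphi_t(y-x)$. The displacements are $O(n^{-5\epsilon_1})$, so

$$p_{\mu_c,t}(y)-p_{\mu_0,t}(y)=\sum_{j=0}^A\int\omega^jF_j(x)R_j(x,y)\,\varphi_t(y-x)\,dS(x)+O(n^{-3}).$$

On an orbit, $R_j$ is a trigonometric polynomial of degree at most $j$, with coefficients at most $n^{o(1)}$. By Lemma B.1, $\omega^jF_jR_j$ is then a sum of boundedly many terms $e^{il\theta}$ with $|l|\ge k-A$, again with coefficients at most $n^{o(1)}$.

On the same orbit, $\varphi_t(y-x)$ is proportional to $e^{z\cos(\theta-\theta_y)}$, where $0\le z\le z_*=(1+2\kappa)^2/t$. Shifting the contour by $\pm iu$, with $u=k/z_*\to0$, gives

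$$\frac{\big|\int_0^{2\pi}e^{il\theta+z\cos(\theta-\theta_y)}d\theta\big|}{\int_0^{2\pi}e^{z\cos\theta}d\theta}\le e^{-(k-A)u+z_*(\cosh u-1)}=e^{-(1+o(1))k^2/(2z_*)}\le n^{-1/2-2\kappa+o(1)}.$$

The displacements are also $o(t)$, so $S*\varphi_t(y)\le2p_{\mu_0,t}(y)$. It follows that

$$|p_{\mu_c,t}(y)-p_{\mu_0,t}(y)|\le n^{-1/2-\kappa}p_{\mu_0,t}(y)+O(n^{-3}).$$

Outside the $\kappa$-neighborhood of $M_*$, both mixtures have mass $o(1/n)$. The inequality $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/q\}$ now proves (b), and Lemma B.2 applies. ∎

## Appendix E. Proof of Theorem 3.3

### E.1 Preliminary lemmas

The first lemma is a quantitative local Gaussian approximation.

**Lemma E.1.** Let $p$ be a density, and let $u=(u_1,\dots,u_K)$ be centered and orthonormal in $L^2(p)$, with $(\int|u|^{20}p)^{1/20}\le n^{0.01}$. Consider densities $q$ and vectors $h$ such that, uniformly,

$$|h|\le n^{0.01},\qquad\|q/p-1-n^{-1/2}h\cdot u\|_p=o(n^{-1/2}).$$

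There are kernels depending only on $(p,u,n)$ that carry $q^{\otimes n}$ to $\mathcal N(h,I_K)$, and conversely, with total variation error $o(1)$.

*Proof.* Note that $K\le n^{0.02}$. Let $\bar u=u1\{|u|\le n^{0.2}\}$, so that $\|u-\bar u\|_p\le n^{-1.7}$. Put $\xi=n^{-1/2}h\cdot\bar u$, and let $p_h$ be the density proportional to $e^\xi p$. Since $|\xi|\le n^{-0.29}$ and $\|\xi^2\|_p\le n^{-0.96}$,

$$p_h/p=1+O(n^{-0.29}),\qquad\|p_h/p-1-n^{-1/2}h\cdot u\|_p=O(n^{-0.96}).$$

Thus $n\chi^2(q,p_h)\to0$, and we may replace $q$ by $p_h$.

Under $p_h$, the vector $\bar u$ has mean $n^{-1/2}h+O(n^{-0.96})$, covariance $I+O(n^{-0.29})$ in operator norm, and third absolute moment $O(n^{0.03})$. Let $\delta=n^{-0.1}$ and

$$Z=n^{-1/2}\sum_i\bar u(y_i)+\delta\zeta,$$

where $\zeta\sim\mathcal N(0,I_K)$ is independent of the sample. For a measurable set $E$, the third directional derivatives of $z\mapsto\Pr(z+\delta\zeta\in E)$ are at most $C\delta^{-3}$. Replace the summands one at a time by Gaussian vectors with the same mean and covariance. By Taylor's formula, this changes the law of $Z$ by $O(\delta^{-3}n^{-0.47})=o(1)$ in total variation. The resulting Gaussian law is within $O(\sqrt Kn^{-0.2})$ of $\mathcal N(h,I)$. This gives the first kernel.

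For the converse, give $\zeta$ mean $\delta h$. The joint law changes by at most $\delta|h|=o(1)$. Its density with respect to the law at $h=0$ is now proportional to $e^{h\cdot Z}$. Hence $Z$ is sufficient, and the conditional law of the sample given $Z$ is the second kernel. ∎

The next lemma is a version of the classical comparison of Gaussian shifts (Torgersen, 1991).

**Lemma E.2.** Let $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_K)$, where $K\to\infty$, $\max_j|\Lambda_j-1|\to0$ and $\sum_j(\Lambda_j-1)_+^2\to V$. The minimax total variation error of a kernel from $\mathcal N(h,I)$ to $\mathcal N(h,\Lambda^{-1})$ tends to $2\Phi(\sqrt{V/8})-1$. This holds whether $h$ ranges over $\mathbb R^K$ or over $|h|\le K^2$.

*Proof.* Let $\Lambda_+$ have entries $\max(\Lambda_j,1)$, and put $\delta=\mathrm{TV}\{\mathcal N(0,I),\mathcal N(0,\Lambda_+^{-1})\}$. Adding noise in the coordinates with $\Lambda_j<1$ achieves error $\delta$.

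The distance $\delta$ is attained on a symmetric convex set $E$ that involves only the coordinates with $\Lambda_j>1$. Under the prior $h\sim\mathcal N(0,KI)$, we have $\Pr(|h|>K^2)\to0$, and the posterior covariance is $KI/(K+1)$. By Anderson's inequality, the output of any kernel lies in $h+E$ with probability at most $\mathcal N(0,I)(E)+O(K^{-1/2})$. The target law gives this event probability $\mathcal N(0,I)(E)+\delta$. The minimax error is therefore $\delta+o(1)$.

Under $\mathcal N(0,I)$, the log likelihood ratio $\frac12\sum_{\Lambda_j>1}\{\log\Lambda_j-(\Lambda_j-1)x_j^2\}$ converges to $\mathcal N(-V/4,V/2)$. Hence $\delta\to2\Phi(\sqrt{V/8})-1$. ∎

Let $\mathcal L_j$ be the space of vectors $(\lambda_\alpha)_{1\le|\alpha|\le j}$, regarded as a subspace of $\mathcal L_k$, and let $K=\dim\mathcal L_k$. Given $\nu\in\mathcal P$, write $p_{\nu,v}=\varphi_ve^\psi$ and $w=\varphi_ve^{-\psi}$. Define the information form on $\mathcal L_k$ by

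$$\mathcal I_v(\lambda)=\|g^k_{\lambda,v}\|_w^2 .$$

The following lemma shows that its dependence on $v$ is asymptotically the same for every $\nu$.

**Lemma E.3.** Suppose $s\in[t/2,t]$ and $k\gamma\le1$. The eigenvalues of $\mathcal I_s$ relative to $\mathcal I_t$ can be indexed as $(a_\alpha)_{1\le|\alpha|\le k}$ so that, uniformly in $\nu$,

$$\sum_\alpha(a_\alpha-1-\gamma|\alpha|)^2\le C\gamma^2K(k+k^4\gamma^2).$$

*Proof.* Write $g=g^k_{\lambda,v}$. Both $p_{\nu,v}$ and $\varphi_vg=\sum\lambda_\alpha(-\partial)^\alpha\varphi_v/\alpha!$ solve the heat equation in $v$. Integration by parts gives

$$\mathcal E_v(\lambda):=-v\,\partial_v\mathcal I_v(\lambda)=v\|\nabla g-g\nabla\psi\|_w^2 .$$

By Lemma A.1, $0\le\mathcal E_v\le Ck\,\mathcal I_v$. Hence

$$\mathcal I_t\le\mathcal I_v\le e^{Ck\gamma}\mathcal I_t\qquad(s\le v\le t). \tag{4}$$

The operator $L=-v\sum_i\partial_i^2+y\cdot\nabla$ multiplies $\lambda_\alpha$ by $|\alpha|$. For two such polynomials $g$ and $f$,

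$$\langle Lg,f\rangle_w=v\int\nabla g\cdot(\nabla f-f\nabla\psi)\,w .$$

Let $E$ be the symmetric operator representing $\mathcal E_v$ in the inner product $\mathcal I_v$. Comparing the two bilinear forms and using Lemma A.1 gives $\|L-E\|_{\rm op}\le C\sqrt k$.

Choose an orthonormal basis adapted to $\mathcal L_1\subset\dots\subset\mathcal L_k$. In this basis $L=\mathcal D_v+U$, where $\mathcal D_v$ equals $j$ on $\mathcal L_j\ominus\mathcal L_{j-1}$ and $U$ is strictly block triangular. In Frobenius norm,

$$\sqrt2\,\|U\|_F=\|L-L^\top\|_F\le2\|L-E\|_F .$$

Thus $\|E-\mathcal D_v\|_F\le C\sqrt{kK}$.

As a quadratic form, with $\mathcal L_0=\{0\}$,

$$\mathcal D_v(\lambda)=\sum_{j=0}^{k-1}\min_{\lambda'\in\mathcal L_j}\mathcal I_v(\lambda-\lambda').$$

So (4) implies $0\le\mathcal D_v-\mathcal D_t\le Ck^2\gamma\,\mathcal I_t$. It also implies that Frobenius norms of forms relative to $\mathcal I_v$ and $\mathcal I_t$ are comparable. Since $\mathcal I_s-\mathcal I_t=\int_s^t\mathcal E_v\,dv/v$, we obtain, relative to $\mathcal I_t$,

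$$\|\mathcal I_s-\mathcal I_t-\gamma\mathcal D_t\|_F\le C\gamma\sqrt K(\sqrt k+k^2\gamma).$$

The Hoffman–Wielandt inequality completes the proof. ∎

We record a consequence under the hypotheses of Theorem 3.3. Let $k\sim ak_n$ and $n'=n\{1+O(n^{-0.01})\}$. The eigenvalues $\Lambda_\alpha$ of $m\mathcal I_s$ relative to $n'\mathcal I_t$ satisfy

$$\sum_\alpha\big\{\Lambda_\alpha-1-k_n^{-D/2}(c_1+c_2|\alpha|/k_n)\big\}^2\to0 .$$

There are asymptotically $j^{D-1}/(D-1)!$ indices of degree $j$. Hence Lemma E.2 applies, with $V$ replaced by

$$V_a=\frac1{(D-1)!}\int_0^a(c_1+c_2x)_+^2x^{D-1}dx .$$

For $v\in\{s,t\}$, the functions $g^k_{\lambda,v}e^{-\psi}$ are centered under $p_{\nu,v}$. By Lemma A.1, an orthonormal basis of this space satisfies the moment condition of Lemma E.1.

### E.2 Proof of the upper bound

Fix $a>1$ and let $k=\lceil ak_n\rceil$. Compute $\nu$ by Algorithm 1 from the first $\lceil n^{0.99}\rceil$ observations, and let $n'$ be the number remaining. Let $\lambda\in\mathcal L_k$ consist of the moments of $\mu-\nu$.

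By Lemmas A.1 and A.2 and (4), both $n'\mathcal I_t(\lambda)$ and $m\mathcal I_s(\lambda)$ are at most $n^{0.015}$ with probability $1-o(1)$. By Lemma A.2, for $v\in\{s,t\}$,

$$\big\|p_{\mu,v}/p_{\nu,v}-1-g^k_{\lambda,v}e^{-\psi}\big\|_{p_{\nu,v}}=o(n^{-1/2}). \tag{5}$$

Conditionally on $\nu$, we compose three kernels. Lemma E.1 carries the remaining observations to $\mathcal N\{\lambda,(n'\mathcal I_t)^{-1}\}$. Lemma E.2 carries this to $\mathcal N\{\lambda,(m\mathcal I_s)^{-1}\}$. Lemma E.1 then carries the result to $p_{\mu,s}^{\otimes m}$. The total error is at most $2\Phi(\sqrt{V_a/8})-1+o(1)$, uniformly over $\mu\in\mathcal P$. Let $a\downarrow1$.

### E.3 Proof of the lower bound

We first show that $\Delta(\mathcal M)=\Delta(\mathcal P)$. Since $D\ge2$, a diffeomorphism of the open ball can move a small $d$-sphere so that it passes through any given finite subset of that ball. Concentrating a smooth positive density near these points shows that $\mathcal M$ is weakly dense in $\mathcal P$. Weak convergence of $\mu$ implies convergence of $p_{\mu,v}$ in total variation, so the two suprema agree for every denoiser.

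Fix $0<a<1$, let $k=\lfloor ak_n\rfloor$, and let $\nu$ be uniform on $[-D^{-1/2},D^{-1/2}]^D$. Suppose $\lambda\in\mathcal L_k$ satisfies $n\mathcal I_t(\lambda)\le K^4$. By (1) and Lemma A.1,

$$|\lambda_\alpha|\le e^{Ck}\sqrt{k!/n}=n^{-(1-a)/2+o(1)}.$$

Extend $\lambda$ by zero to a linear functional on polynomials of degree at most $k'=\lceil2k_n\rceil$. Let $P_\alpha$ be the orthonormal Legendre polynomials of $\nu$. For $|\alpha|\le k'$, their coefficients and their suprema on the cube are at most $e^{Ck}$. Hence $f=\sum_{|\alpha|\le k'}\lambda(P_\alpha)P_\alpha$ has mean zero and tends to zero uniformly on the cube.

Thus $\mu=(1+f)\nu$ belongs to $\mathcal P$. The moments of $\mu-\nu$ equal $\lambda_\alpha$ up to degree $k$ and vanish in degrees $k+1,\dots,k'$. Lemma A.2, applied with $k'$, gives (5).

By Lemma E.1, any denoiser for this family yields a kernel between the two Gaussian shifts, with the same error up to $o(1)$. Lemma E.2 therefore gives $\liminf\Delta(\mathcal M)\ge2\Phi(\sqrt{V_a/8})-1$. Let $a\uparrow1$. ∎
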